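\documentclass[final,1p,number,sort&compress]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\pf}{\operatorname{pf}}
\newcommand{\spr}{\operatorname{spread}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{frontmatter}

\title{Scaling and entrywise backward stability in the
skew-symmetric eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that small skew-symmetric relative perturbations of the entries
of a real skew-symmetric matrix change all its eigenvalues by small
relative amounts. We show that the eigenvalues can then be computed to
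the corresponding accuracy in working precision, up to a factor
polynomial in the order. The algorithm is randomized, assumes the absence
of overflow and underflow, and has a polynomial operation count that does
not depend on the entries. For every input, each computed modulus is an
exact singular value of an entrywise close complex skew-symmetric matrix.
With about twice the precision, one real perturbation serves for all
eigenvalues, up to a small relative error. The main tool is a diagonal
scaling that equilibrates principal Pfaffians. In higher precision, and
in polynomial time, it also gives accurate eigenvalues of a real
Hamiltonian matrix entrywise close to any given one.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:1}

Orthogonal methods compute the eigenvalues of a skew-symmetric matrix
with errors proportional to its norm. The small eigenvalues may therefore
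be lost even when the entries determine them well.
Pietzsch~\cite{Pietzsch} proposed a more accurate method, which factors
the matrix by the elimination of Bunch~\cite{Bunch} and applies a
Jacobi-type iteration to the factor. Fa\ss bender, Rozlo\v{z}n\'{\i}k and
Singer~\cite{FRS} extended the equilibration theorem of van der
Sluis~\cite{Sluis} to such factors and to the SR decomposition. They
suggested that scaling results might refine the relative perturbation
theory for Pietzsch's method. Here we consider the question behind this
suggestion: can high relative accuracy be attained for \emph{every}
skew-symmetric matrix whose entries warrant it?

The singular values of a real or complex matrix $K=-K^T$ of order $n$
occur in pairs, with one more zero if $n$ is odd. We list one from each
pair as $\sigma_1(K)\ge\dots\ge\sigma_{\lfloor n/2\rfloor}(K)$. For real
$K$ the corresponding eigenvalues are $\pm\ii\sigma_k(K)$. Absolute
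values and inequalities of matrices are understood entrywise. Let $K$ be
real, and let $C\ge1$ be such that
\begin{equation}
 |\sigma_k(K+\Delta)-\sigma_k(K)|\le C\eta\,\sigma_k(K)
 \label{1.1}
\end{equation}
for all $k$, all $\eta\le1/C$ and all real skew-symmetric $\Delta$ with
$|\Delta|\le\eta|K|$. We want to compute, with unit roundoff $u$, numbers
$\hat\sigma_k$ that satisfy
\begin{equation}
 |\hat\sigma_k-\sigma_k(K)|\le n^cCu\,\sigma_k(K),
 \label{1.2}
\end{equation}
where $c$ is an absolute constant. Apart from $n^c$, this is the bound
that \eqref{1.1} gives for rounding the entries once.

Results of this kind are known for special classes. These include acyclic
matrices~\cite{DG}, positive definite matrices that are well conditioned
after scaling~\cite{DV}, and matrices with an accurately computable rank
revealing decomposition~\cite{DGESVD}; see the survey~\cite{DDHK}. For
Pfaffians, the standard methods are elimination and orthogonal
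reduction~\cite{Wimmer}. We know of no published method that achieves
\eqref{1.2} in general with an operation count independent of the
entries.

Skew-symmetry causes a difficulty of its own. Every principal submatrix
of odd order is exactly singular, and a small eigenvalue may be well
determined only because of this. There are matrices of order $6$ for
which $C$ is bounded, while the optimally scaled condition number is
arbitrarily large (Example~\ref{ex6.1}). For them, even a small entrywise
backward error can destroy an eigenvalue unless the error is
skew-symmetric. Bunch's elimination preserves skew-symmetry, but without
scaling it fails too (Example~\ref{ex6.2}).

We prove the following results. The algorithms are randomized and succeed
with any prescribed probability less than one. Overflow and underflow are
excluded, and $n^cu\le1$ is assumed.
\begin{enumerate}
\item For every real or complex skew-symmetric $K$ one can compute
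\begin{equation}
 \hat\sigma_k=\sigma_k(K+\Delta_k),\qquad
 \Delta_k^T=-\Delta_k^{}\in\mathbb C^{n,n},\qquad
 |\Delta_k|\le n^cu\,|K|,
 \label{1.3}
\end{equation}
in a number of operations polynomial in $n$ and $\log(1/u)$
(Theorem~\ref{tm4.2}).
\item For real $K$ this gives \eqref{1.2} whenever $n^cCu\le1$. Moreover,
with $2\log_2(1/\eps)+O(\log n)$ bits one obtains all eigenvalues of one
real skew-symmetric $\widetilde K$ with
$|\widetilde K-K|\le\eps|K|$, to relative accuracy $\eps$
(Corollary~\ref{cor4.3}).
\item The last conclusion also holds for real Hamiltonian matrices, with
a real Hamiltonian perturbation. Here we use higher precision, and the
number of bit operations is polynomial in $\log(1/\eps)$ and in the
length of the input, with the exponents written in binary
(Theorem~\ref{tm5.2}).
\end{enumerate}

All three rest on one scaling principle. If the principal Pfaffians of
order $N-1$ of a skew-symmetric matrix of odd order $N$ have comparable
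moduli, then a variant of Bunch's elimination does no more harm than a
small skew-symmetric relative perturbation of the entries. The condition
number of the scaled matrix does not enter.

Several ingredients have predecessors. Skeel~\cite{Skeel} showed that a
scaling which depends on the solution stabilizes Gaussian elimination for
unstructured linear systems. Structured entrywise backward errors were
studied in~\cite{HH}. Cheung and Cucker~\cite{CC} bounded entrywise
condition numbers after a random perturbation, and Lemma~\ref{lm2.1}
extends that idea to derivatives of all orders. Weighted matchings are
used for skew-symmetric polynomial matrices in~\cite{Murota}. Our scaling
is a numerical counterpart of the dual variables in~\cite{CGS}, which are
obtained from optimal matchings that omit one vertex.

Section~\ref{sec:2} contains two lemmata on perturbations. The scaling is
developed in Section~\ref{sec:3} and applied to eigenvalues in
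Section~\ref{sec:4}. Hamiltonian matrices are treated in
Section~\ref{sec:5}, and Section~\ref{sec:6} gives the two examples.

\section{Preliminary lemmata}
\label{sec:2}

We use binary floating-point arithmetic with unbounded exponents, and
input entries are floating-point numbers. The four arithmetic operations
and the square root have relative error at most $u$, a power of two.
Complex operations then have relative error $O(u)$. Comparisons, reading
an exponent and multiplication by a power of two are exact. Operations on
integer exponents are included in the operation counts.

We assume $n\ge2$. The letter $c$ denotes a sufficiently large absolute
constant, which may differ between statements. We write $a\lesssim b$ if
$a\le n^cb$, where $n$ is the order of the matrix at hand.

The \emph{weights} of a symmetric or skew-symmetric matrix $A$ are powers
of two $w_{ij}=w_{ji}\in[|a_{ij}|,4|a_{ij}|]$, with $w_{ij}=0$ if
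$a_{ij}=0$. The weight of a matching is the product of the weights of its
edges. Edmonds' algorithm~\cite{Edmonds}, applied to the exponents, finds
a heaviest perfect matching in $n^{O(1)}$ integer operations. After the
addition of dummy vertices it finds a heaviest matching of any given
size.

A \emph{random number} is uniformly distributed on $\{u,2u,\dots,1\}$.
By $\Xi$ we denote a skew-symmetric matrix with independent random
numbers above the diagonal, and by $w\circ\Xi$ the entrywise product.

Let $P$ be a polynomial in $m$ variables with values in a
finite-dimensional complex normed space. We call it \emph{$T$-regular} at
$\xi$ if $P(\xi)\ne0$ and all its partial derivatives of each order $k$
have norm at most $T^k\|P(\xi)\|$ at $\xi$. Taylor's formula then gives
\begin{equation}
 \|P(\xi+h)-P(\xi)\|\le(e^{T\|h\|_1}-1)\|P(\xi)\|,
 \qquad h\in\mathbb C^m.
 \label{2.1}
\end{equation}
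If $P$ has total degree $d$, then every coefficient $P_\alpha$ of a
monomial of degree $d$ satisfies
\begin{equation}
 \|P(\xi)\|\ge T^{-d}\|P_\alpha\|.
 \label{2.2}
\end{equation}

\begin{lemma}
Let $P\not\equiv0$ have degree at most two in each of its $m$ variables,
and let $1\le T\le1/u$. If $\xi$ consists of independent random numbers,
then $P$ is $T$-regular at $\xi$ with probability at least $1-52m^2/T$.
\label{lm2.1}
\end{lemma}

\begin{proof}
First let $Q(s)$ be a vector-valued polynomial of degree at most two. Let
$s_0$ minimize $\|Q\|$ on $[0,1]$, write $Q(s)=Q(s_0)+(s-s_0)U(s)$, and
let $s_1$ minimize $\|U\|$ on $[0,1]$. On this interval
\[
 |s-s_0|\,\|U(s)\|\le2\|Q(s)\|,\qquad |s-s_1|\,\|U'\|\le2\|U(s)\|.
\]
Since $Q'=U+(s-s_0)U'$, we get
\[
 \|Q'(s)\|\le\Bigl(\frac2{|s-s_0|}+\frac4{|s-s_1|}\Bigr)\|Q(s)\|.
\]
Thus $\|Q'(s)\|>T\|Q(s)\|$ is possible only within distance $6/T$ of
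$s_0$ or $s_1$. For a random number this has probability at most $26/T$.

Now let $Q_k$ be the list of all derivatives of $P$ of order $k$, with
the maximum norm. Apply the estimate to each $Q_k$, $k<\deg P\le2m$, in
each variable, the other variables being fixed. Outside an event of
probability $52m^2/T$ we have $\|Q_{k+1}(\xi)\|\le T\|Q_k(\xi)\|$ for all
$k$. As $Q_{\deg P}$ is a nonzero constant, this also gives
$P(\xi)\ne0$.
\end{proof}

The second lemma passes from real to complex perturbations. Let
$\Phi_k(K)$ be the vector of all principal Pfaffians of $K$ of order
$2k$, with $\Phi_0=1$. By Youla's theorem~\cite{Youla}, there is a
unitary $U$ such that $U^TKU$ is the direct sum of the blocks
$\left(\begin{smallmatrix}0&\sigma_j\\-\sigma_j&0\end{smallmatrix}\right)$
and, for odd $n$, a zero. This congruence multiplies $\Phi_k$ by a
compound matrix of $U^T$, which is unitary. Hence
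\begin{equation}
 \|\Phi_k(K)\|_2^2=\sum_{|V|=k}\ \prod_{j\in V}\sigma_j^2(K).
 \label{2.3}
\end{equation}

\begin{lemma}
Let $K$ be real and skew-symmetric, and let $r>0$. Suppose that
$\|\Phi_k(K+\Delta)\|_2\le3\|\Phi_k(K)\|_2$ for all $k$ and all real
skew-symmetric $\Delta$ with $|\Delta|\le r|K|$. If
$\gamma=36n\eta/r\le1$, then
\[
 e^{-2\gamma}\sigma_k(K)\le\sigma_k(K+\Delta)\le e^{2\gamma}\sigma_k(K)
\]
for all $k$ and all complex skew-symmetric $\Delta$ with
$|\Delta|\le\eta|K|$.
\label{lm2.2}
\end{lemma}

\begin{proof}
By Bernstein's inequality, a polynomial of degree $d$ that is bounded by
one on $[-1,1]$ is bounded by $(y+\sqrt{1+y^2})^d\le e^{dy}$ at $\ii y$,
$y>0$. Apply this to
$z\mapsto\Phi_k(K+\operatorname{Re}\Delta+z\frac n2\operatorname{Im}\Delta)$
at $z=2\ii/n$. We obtain $\|\Phi_k(K+\Delta)\|_2\le9\|\Phi_k(K)\|_2$ for
complex $\Delta$ with $|\Delta|\le(r/n)|K|$.

Now let $|\Delta|\le\eta|K|$ and $K_s=K+s\Delta$. The bound just proved
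holds for $|s|\le36/\gamma$. Cauchy's estimate gives
$\|\frac d{ds}\Phi_k(K_s)\|_2\le\frac\gamma2\|\Phi_k(K)\|_2$ on $[0,1]$.
Therefore the rank of $K_s$ is constant there, and
\begin{equation}
 \bigl\|\tfrac d{ds}\Phi_k(K_s)\bigr\|_2\le\gamma\|\Phi_k(K_s)\|_2.
 \label{2.4}
\end{equation}

Rellich's theorem, applied to the Hermitian matrix
$\left(\begin{smallmatrix}0&K_s\\K_s^*&0\end{smallmatrix}\right)$,
arranges the positive singular values into analytic branches. For a
branch $\sigma$ there are unit vectors $x,v$ with
\[
 K_sv=\sigma\bar x,\qquad K_sx=-\sigma\bar v,\qquad
 \sigma'=\operatorname{Re}(x^T\Delta v).
\]
They are orthogonal because $v^TK_sv=0$. Fix $s$, and take $x,v$ as the
first two columns of $U$ in Youla's form. Denote its nonzero block
entries by $\tau_1=\sigma,\tau_2,\dots$, and put
$a_j=(U^T\Delta U)_{2j-1,2j}/\tau_j$.

The principal Pfaffian formed by a set $V$ of these blocks is
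$\prod_{j\in V}\tau_j$, and its logarithmic derivative is
$a_V=\sum_{j\in V}a_j$. Square \eqref{2.4}, divide by $\sigma^{2k}$ and
sum over $k$. With $p_V=\prod_{j\in V}(\tau_j/\sigma)^2$ this yields
\[
 \sum_Vp_V|a_V|^2\le\gamma^2\sum_Vp_V.
\]
For $1\notin V$ we have $p_{V\cup\{1\}}=p_V$ and
$|a_V|^2+|a_V+a_1|^2\ge|a_1|^2/2$. Hence $|a_1|\le2\gamma$, so that
$|\sigma'|\le2\gamma\sigma$. Integration proves the claim for each
branch, and sorting the branches preserves it.
\end{proof}

\section{A stable scaling for the Pfaffian}
\label{sec:3}

Let $F$ be a complex skew-symmetric matrix of odd order $N\ge3$. Let
$F_{-i}$ arise by deleting row and column $i$, and define the vector
$\pf(F)$ by $\pf_i(F)=(-1)^{i+1}\Pf(F_{-i})$. We use the standard
identities
\begin{equation}
 F\pf(F)=0,\qquad \pf(X^TFX)=\det(X)X^{-1}\pf(F).
 \label{3.1}
\end{equation}
The vector $\pf(F)$ is nonzero exactly when $F$ has rank $N-1$. For a
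nonempty proper subset $V$ of the indices, called a \emph{cut}, and for
symmetric positive weights $w$, put
\[
 c_V(F)=\Bigl(\sum_{i\in V,\,j\notin V}|f_{ij}|^2\Bigr)^{1/2},\qquad
 w(V)=\max_{i\in V,\,j\notin V}w_{ij}.
\]
For a vector without zero entries let
$\spr(y)=\max_i|y_i|/\min_i|y_i|$.

The argument has three steps. We first give an elimination whose backward
error is small across every cut. We then show that such an error is
harmless if $\spr(\pf(F))$ is moderate. Finally, we compute a diagonal
scaling that makes it moderate.

Put $\theta=N^{-2}$. Initially all indices are active. While more than
one is active, do the following on the active submatrix, storing only one
triangle.
\begin{enumerate}
\item Choose an entry $f_{pq}$ of largest modulus as the pivot. If it is
zero, return the zero vector.
\item As long as $|f_{pj}|>\theta|f_{pq}|$ for some $j\ne p,q$, apply the
congruence with
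\[
 \frac1{\sqrt{|f_{pq}|^2+|f_{pj}|^2}}
 \begin{pmatrix}\bar f_{pq}&-f_{pj}\\ \bar f_{pj}&f_{pq}\end{pmatrix}
\]
in the plane $(q,j)$. This annihilates $f_{pj}$ and enlarges the pivot.
Do the same with $p$ and $q$ interchanged, until neither row contains
such an entry.
\item Eliminate with the pivot: for $i,j\ne p,q$ replace $f_{ij}$ by
\[
 f_{ij}-(f_{pi}f_{qj}-f_{qi}f_{pj})/f_{pq},
\]
and deactivate $p,q$. This is the congruence that replaces each remaining
active $e_j$ by $e_j+(f_{qj}e_p-f_{pj}e_q)/f_{pq}$.
\end{enumerate}
Let $X_1,\dots,X_m$ be all the transformations, and let $\ell$ be the
last active index. Return $X_1\cdots X_me_\ell$, multiplied by the
product of the pivots and by the sign of the permutation
$(p_1,q_1,p_2,q_2,\dots,\ell)$. All $X_k$ have determinant one, so in
exact arithmetic this is $\pf(F)$ by \eqref{3.1}. Without step~2 the
method is Bunch's elimination with complete pivoting.

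\begin{theorem}
If $N^cu\le1$, the elimination takes $N^{O(1)}$ operations. There is a
skew-symmetric $E$ such that its output $\hat y$ satisfies
\[
 \|\hat y-\pf(F+E)\|_2\lesssim u\|\pf(F+E)\|_2,
\]
and $c_V(E)\lesssim u\,c_V(F)$ for every cut $V$.
\label{tm3.1}
\end{theorem}

\begin{proof}
Let $F_k$ be the computed matrix after $k$ transformations, including the
finished pivots. Let $A_k$ be its active part, padded with zeros. If
$X_k$ is the exact transformation defined by $F_{k-1}$, then
\[
 F_k=X_k^TF_{k-1}X_k+E_k,
\]
where $E_k$ is skew-symmetric and supported on the indices that remain
active. Rounding in the tests changes the threshold $\theta$ by less than
a factor two. We say that a transformation \emph{crosses} $V$ if its two
indices, that is, the plane of rotation or the pivot pair, lie on
different sides of the cut.

A rotation in the plane $(q,j)$ leaves $f_{qj}$ unchanged. In each pair
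$(f_{qi},f_{ji})$ it commits an error of $O(u)$ times the norm of the
pair. In an elimination step the update of $f_{ij}$ is bounded by
\[
 g_{ij}=\frac{|f_{pi}f_{qj}|+|f_{qi}f_{pj}|}{|f_{pq}|}
 \le2\theta(|f_{pj}|+|f_{qj}|),
\]
and the error is $O(u)(|f_{ij}|+g_{ij})$. Thus
$\|g\|_F\le3N^{-3/2}\|A_{k-1}\|_F$. If $p,q$ lie on the same side of the
cut, we take $j$ on the other side and obtain
$c_V(g)\le3N^{-3/2}c_V(A_{k-1})$. For both kinds of transformation,
therefore,
\begin{equation}
 \|E_k\|_F=O(u)\|A_{k-1}\|_F,\qquad
 \|A_k\|_F\le(1+\zeta_k+O(u))\|A_{k-1}\|_F,
 \label{3.2}
\end{equation}
where $\zeta_k=0$ for a rotation and $\zeta_k=3N^{-3/2}$ otherwise. If
$X_k$ does not cross $V$, then \eqref{3.2} also holds with $c_V$ in place
of the norm.

The modulus of the pivot, divided by the Frobenius norm of the active
part, is at least $1/(2N)$ after step~1 and never exceeds one. Each
rotation multiplies this ratio by at least $1+\theta^2/20$. Hence
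$m=O(N^5\log N)$, and the product of all growth factors in \eqref{3.2} is
$O(1)$.

With $Y_k=X_1\cdots X_k$ we have $F_m=Y_m^T(F+E)Y_m$, where
$E=\sum_kY_k^{-T}E_kY_k^{-1}$. The inverse of an elimination step acts as
the identity on matrices whose rows and columns $p,q$ vanish. By the
support property of $E_k$ it follows that
\[
 E=\sum_kU_k^TE_kU_k,
\]
where $U_k$ is a product of the inverses of the rotations among
$X_1,\dots,X_k$.

Fix $V$. Before the first crossing, the congruence with $U_k$ preserves
$c_V$, and the $k$th term contributes $O(u)c_V(F)$ to $c_V(E)$. Suppose
that $X_l$ is the first transformation to cross $V$. Then the pivot or
the entry to be annihilated lies across the cut. Consequently
\[
 \frac\theta{4N}\|A_{l-1}\|_F\le c_V(A_{l-1})=O(c_V(F)).
\]
By \eqref{3.2}, every term with $k\ge l$ has Frobenius norm
$O(N^3u)c_V(F)$. This proves $c_V(E)=O(mN^3u)c_V(F)$.

Finally, each $X_k$ is unitary or satisfies
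$\|X_k^{\pm1}-I\|_2\le\zeta_k$. All partial products and their inverses
thus have norm $O(1)$. Hence $Y_me_\ell$, like the product of the pivots,
is computed with relative error $\lesssim u$. If the process stops at a
zero pivot, then $\pf(F+E)=0$, and the assertion holds as well.
\end{proof}

The matrix $E$ need not respect the zeros or the small entries of $F$.
The next theorem shows when this does not matter. We call $F$
\emph{$\rho$-stable} for positive weights $w$ if $\pf(F)$ has no zero
entry and
\[
 |\pf(F+\Delta)-\pf(F)|\le\tfrac12|\pf(F)|
\]
for all complex skew-symmetric $\Delta$ with $|\Delta|\le\rho w$. This
property is invariant under a simultaneous diagonal scaling of $F$ and
$w$.

\begin{theorem}
Let $F$ be $\rho$-stable for $w$, and let $\spr(\pf(F))\le\kappa$. Let
$E$ be skew-symmetric with $c_V(E)\le\beta w(V)$ for every cut $V$. If
$8N^2\kappa^2\beta\le\rho$, then
\[
 |\pf(F+E)-\pf(F)|\le\frac{8N^2\kappa^2\beta}{\rho}\,|\pf(F)|.
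\]
\label{tm3.2}
\end{theorem}

\begin{proof}
Put $y=\pf(F)$ and $\beta_0=\rho/(8N\kappa^2)$. Let $\mathcal E$ be the
convex set of complex skew-symmetric $G$ with $c_V(G)\le\beta_0w(V)$ for
all $V$. Let $\Omega$ consist of the vectors $z$ without zero entries for
which $\spr(z/y)\le4$, the quotient being entrywise. It is closed in
$\mathbb C^N\setminus\{0\}$.

Suppose that $(F+G)z=0$ with $G\in\mathcal E$ and $z\in\Omega$. Choose a
spanning tree of the complete graph that has maximum weight for $w$.
Deleting a tree edge $\{a,b\}$ defines a cut $V\ni a$, and maximality
gives $w(V)=w_{ab}$. Define a skew-symmetric $\Delta$, supported on the
tree, by
\[
 z_a\Delta_{ab}z_b=\sum_{i\in V,\,j\notin V}z_ig_{ij}z_j.
\]
By skew-symmetry, the numbers $z_i((G-\Delta)z)_i$ sum to zero over each
of these $N-1$ cuts and over the whole index set. The indicator vectors
of these sets span $\mathbb C^N$. Hence $\Delta z=Gz$. Moreover,
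\[
 |\Delta_{ab}|\le(4\kappa)^2\,\frac N2\,c_V(G)\le\rho w_{ab}.
\]
Stability now shows that $z$ is a multiple of $\pf(F+\Delta)$ and that
$\spr(z/y)\le3$. Thus $z$ is an interior point of $\Omega$.

Let $\mathcal E'$ be the set of $G\in\mathcal E$ for which $\ker(F+G)$
meets $\Omega$. It contains $0$, and it is closed because the unit
vectors in $\Omega$ form a compact set. For $G\in\mathcal E'$ the
connected set $\ker(F+G)\setminus\{0\}$ meets $\Omega$ but not its
boundary, so it lies in the interior of $\Omega$. A subspace of dimension
two contains a nonzero vector with a zero entry. Therefore the kernel has
dimension one, and $\pf(F+G)$ lies in the interior of $\Omega$. By
continuity of $\pf$, the set $\mathcal E'$ is open in $\mathcal E$. We
conclude that $\mathcal E'=\mathcal E$ and that no entry of $\pf(F+G)$
vanishes on $\mathcal E$.

The polynomial $s\mapsto\pf_i(F+sE)/y_i$ thus has no zero in
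$|s|\le\beta_0/\beta$. It has degree less than $N/2$ and equals one at
$s=0$. Factoring it, we see that its value at $s=1$ differs from one by
at most $(1+\beta/\beta_0)^{N/2}-1\le N\beta/\beta_0$.
\end{proof}

\begin{corollary}
Let $M$ be $\rho$-stable for $w\ge|M|$, with $\rho\le1$, and let its
entries be given with errors $O(u)w$. Let $D$ be a diagonal matrix of
powers of two with $\spr(D^{-1}\pf(M))\le\kappa$. If
$N^c\kappa^2u\le\rho$, then the elimination applied to $DMD$ yields every
entry of $\pf(M)$ with relative error at most $N^c\kappa^2u/\rho$.
\label{cor3.3}
\end{corollary}

\begin{proof}
By Theorem~\ref{tm3.1}, the initial error and the backward error together
satisfy the hypothesis of Theorem~\ref{tm3.2} for $DMD$ and $DwD$, with
$\beta\lesssim u$. The normwise forward error contributes
$\lesssim\kappa u$ to each relative error. The scaling is undone exactly
by \eqref{3.1}.
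\end{proof}

The scaling requires a rough knowledge of the vector that is to be
computed. We obtain it by continuation. Matchings allow us to skip the
long uneventful parts of the path, so that its length does not depend on
the range of the entries.

\begin{theorem}
Let $A$ be a real or complex skew-symmetric matrix of even order $n$. Let
$\eps,\delta\in(0,1/2]$ and $(n/\delta)^cu\le\eps$. A randomized
algorithm returns, with probability at least $1-\delta$, a number
\[
 (1+\vartheta)\Pf(A+\Delta),\qquad |\Delta|\le\eps|A|,\qquad
 |\vartheta|\le(n/\delta)^cu/\eps,
\]
where $\Delta$ is real and skew-symmetric. The number of operations is
polynomial in $n$, $\log(1/\eps)$ and $\log(1/\delta)$.
\label{tm3.4}
\end{theorem}

\begin{proof}
If the graph of $A$ has no perfect matching, return zero. Otherwise
replace $\eps$ by a power of two in $[\eps/8,\eps/4]$. Border $A$ by a
zero last row and column, and put $N=n+1$. Let $w$ be its weights, with
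the off-diagonal zeros replaced by a small power of two $w_0$ that is
specified below. In this proof $\lesssim$ hides powers of $N/\delta$. Let
$T$ be a power of two comparable to a sufficiently large fixed power of
$N/\delta$.

\emph{The path.} Draw one matrix $\Xi$. We compute $\pf(M)$ for a list of
matrices $M=B+v\circ\Xi$, where the pairs $(B,v)$ do not depend on $\Xi$.
We start with $B=0$ and $v_e=1$ for all edges $e=\{i,j\}$, and change one
edge at a time.
\begin{enumerate}
\item[(i)] For each $e$, move $v_e$ monotonically from $1$ to $w_e$
through selected powers of two.
\item[(ii)] For each $e$, replace the entry of $B$ by that of $A$.
\item[(iii)] For $j=\log_2(1/\eps),\dots,2,1$, make one sweep in which
each $v_e$ is halved from $2^j\eps w_e$ to $2^{j-1}\eps w_e$.
\end{enumerate}
The last matrix is $A+\eps w\circ\Xi$.

To select the values $s=v_e$ in (i), write $\pf_i(M)=\alpha_i+s\beta_i$.
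Here $\alpha_i,\beta_i$ are homogeneous polynomials in the entries of
$\Xi$, possibly zero. The largest moduli $a_i,b_i$ of their coefficients
are weights of heaviest matchings, so they can be computed. Put $R=T^N$.
Call a power of two $s$ \emph{critical} if
\[
 (4R^2)^{-1}\le sb_i/a_i\le4R^2
\]
for some $i$ with $a_ib_i\ne0$. Between $1$ and $w_e$ we visit the two
endpoints, the critical values, and their neighbours $s/2$ and $2s$.
Stages (i) and (ii) then contain $O(N^4\log T)$ matrices.

\emph{Regularity.} We require that all nonzero $\alpha_i,\beta_i$ and all
$\pf_i(M)$ in (i) and (ii) be $T$-regular at $\Xi$. In sweep $j$ of (iii)
we require that all $\pf_i(M)$ be $j^2T$-regular. Note that
$j^2T\le2T/\eps\le1/u$. By Lemma~\ref{lm2.1} and the convergence of
$\sum j^{-2}$, these requirements fail with probability
$O(N^9T^{-1}\log T)\le\delta/2$. Assume that they hold.

\emph{The scaling.} For the first matrix take $D=I$. Indeed, expanding
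$\pf_i(\Xi)$ along index $l\ne i$ expresses it through first derivatives
of $\pf_l(\Xi)$, so that $|\pf_i(\Xi)|\le NT|\pf_l(\Xi)|$. For each later
matrix take as $d_i$ the modulus of the preceding computed $\pf_i$. In a
step from $s$ to $s'$ in (i), multiply it by
\begin{equation}
 \max(a_i,s'b_i)/\max(a_i,sb_i).
 \label{3.3}
\end{equation}
Then round $d_i$ to a power of two.

Consider consecutive matrices $M,M'$. Unless a power of two has been
skipped, they differ on one edge $e$, by at most $\min(v_e,v_e')$. Since
$\pf_i$ is affine in this entry, regularity at both matrices shows that
$|\pf_i(M')/\pf_i(M)|$ and its reciprocal are $O(T)$, or $O(j^2T)$ in
sweep $j$. The factor \eqref{3.3}, if present, lies between $1/2$ and
$2$.

If powers of two have been skipped, then none of the powers from $s$ to
$s'$, including these two, is critical. By \eqref{2.2} and a count of the
terms,
\[
 a_i/R\le|\alpha_i|\le Ra_i,\qquad b_i/R\le|\beta_i|\le Rb_i.
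\]
Hence the same summand of $\alpha_i+s\beta_i$ dominates by a factor four
at both $s$ and $s'$. Thus \eqref{3.3} equals $|\pf_i(M')/\pf_i(M)|$
within a factor two.

It follows that, if the preceding vector was computed with entrywise
relative error at most $1/2$, then $\kappa=\spr(D^{-1}\pf(M))$ satisfies
$\kappa\lesssim1$ in (i) and (ii), and $\kappa\lesssim j^4$ in sweep $j$.

\emph{Accuracy.} Use the weights $|B|+v$. They are at most $2v$ in (i)
and (ii), and at most $2^{2-j}v/\eps$ in sweep $j$. By \eqref{2.1}, $M$
is $\rho$-stable with $1/\rho\lesssim1$ and
$1/\rho\lesssim j^22^{-j}/\eps$, respectively. Corollary~\ref{cor3.3}
bounds the relative errors by $\lesssim u$ and
$\lesssim j^{10}2^{-j}u/\eps\lesssim u/\eps$. For large $c$ they are at
most $1/2$, which closes the induction along the list.

\emph{The zeros.} Let $\Delta$ be the part of $\eps w\circ\Xi$ on the
nonzero entries of the original $A$. Let $w_{\min},w_{\max}$ be the
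extreme weights of these entries. With probability at least $1-\delta/2$,
the Pfaffian $\Pf(A+\Delta)$ of order $n$ is $T$-regular. By \eqref{2.2}
its modulus is then at least $(\eps w_{\min}/T)^{n/2}$. For
$w_0\le w_{\min}$ it differs from $\pf_N$ of the last matrix by at most
$n^nw_0(2w_{\max})^{n/2-1}$. We choose $w_0$ so that this is at most
$u(\eps w_{\min}/T)^{n/2}$, and return the last computed $\pf_N$.
\end{proof}

\section{Entrywise stable computation of the eigenvalues}
\label{sec:4}

We now use Pfaffians to count the singular values above a given point.
Only their signs are needed, so the error $\vartheta$ in
Theorem~\ref{tm3.4} may be as large as a constant. This is why no extra
precision is required. Let $w$ be the weights of $K$, let $\eps\le1/8$ be
a power of two, and put
\[
 \mathcal B=\{\widetilde K\in\mathbb C^{n,n}:
 \widetilde K^T=-\widetilde K,\ |\widetilde K-K|\le7\eps|K|\}.
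\]

\begin{lemma}
Let $n^cu\le\eps$, and let $t>0$ be a floating-point number. In a number
of operations polynomial in $n$ and $\log(1/\eps)$ one can compute an
integer which, with probability at least $3/4$, equals
$\#\{k:\sigma_k(\widetilde K)>t\}$ for some $\widetilde K\in\mathcal B$.
\label{lm4.1}
\end{lemma}

\begin{proof}
With independent random numbers put
\[
 B=K+\eps w\circ(\Xi'+\ii\Xi''),\qquad
 D=t\diag(1+\eps\xi_1,\dots,1+\eps\xi_n).
\]
Then $\widetilde K=tD^{-1/2}BD^{-1/2}$ belongs to $\mathcal B$. Let the
subscript $m$ denote the leading submatrix of order $m$, and define
\[
 M^{(m)}=\begin{pmatrix}B_m&D_m\\-D_m&\bar B_m\end{pmatrix},\qquad
 q_m=(-1)^{m(m-1)/2}\Pf(M^{(m)}).
\]
Apply the congruence with $\diag(D_m^{-1/2}U,D_m^{-1/2}\bar U)$, where
$U$ takes $\widetilde K_m$ to Youla's form. The matrix splits into blocks
of order at most four, and we find
\[
 q_m=\det(D_m)\prod_k\bigl(1-\sigma_k^2(\widetilde K_m)/t^2\bigr).
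\]
If $q_m\ne0$, its sign is $(-1)^{\nu_m}$, where
$\nu_m=\#\{k:\sigma_k(\widetilde K_m)>t\}$. Adding a row and a column
increases the number of singular values above $t$, counted with
multiplicity, by at least zero and at most two. Hence
$\nu_{m+1}-\nu_m\in\{0,1\}$. So $\nu_n$ is the number of sign changes in
$q_1,\dots,q_n$, provided that none of them vanishes.

Each $q_m$ is a polynomial in at most $n^2$ random numbers, of degree at
most two in each. It is nonzero, since the coefficient of
$\xi_1\cdots\xi_m$ is $(\eps t)^m$. By Lemma~\ref{lm2.1}, with
probability at least $7/8$ all $q_m$ are $T$-regular for a suitable
$T\lesssim1$.

Complex increments $h',h''$ of the two variables of an edge change the
corresponding entries of the two diagonal blocks by
$\eps w_e(h'\pm\ii h'')$. These two changes can be prescribed
independently. Thus every complex skew-symmetric perturbation of
$M^{(m)}$ of entrywise relative size $\rho$ corresponds to increments of
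size $O(\rho/\eps)$. By \eqref{2.1}, there is a $\rho$ with
$\eps/\rho\lesssim1$ such that these perturbations change $q_m$ by at
most $|q_m|/4$.

Form $M^{(m)}$ with relative errors $O(u)$, and apply
Theorem~\ref{tm3.4} with backward error $\rho/2$ and failure probability
$1/(8n)$. For large $c$ we have $|\vartheta|\le1/4$. The real part of
each computed $q_m$ then has the correct sign.
\end{proof}

Bisection turns this count into the main theorem.

\begin{theorem}
Let $K$ be a real or complex skew-symmetric matrix of order $n$, let
$n^cu\le1$, and let $0<\delta\le1/2$. A randomized algorithm working with
unit roundoff $u$ returns numbers $\hat\sigma_k$ such that, with
probability at least $1-\delta$, for every $k$
\[
 \hat\sigma_k=\sigma_k(K+\Delta_k),\qquad |\Delta_k|\le n^cu\,|K|,
\]
with a complex skew-symmetric $\Delta_k$. The number of operations is
bounded by a polynomial in $n$, $\log(1/u)$ and $\log(1/\delta)$ that
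does not depend on $K$.
\label{tm4.2}
\end{theorem}

\begin{proof}
Take the smallest $\eps$ allowed by Lemma~\ref{lm4.1}, so that
$\eps\lesssim u$. Fix $k$, and let $\mu_k$ be the largest weight of a
matching with $k$ edges, with $\mu_0=1$. If $\mu_k=0$, then
$\sigma_k(K)=0$ by \eqref{2.3}, and we return zero. Assume $\mu_k>0$. As
$\mathcal B$ is compact and convex, $\sigma_k(\mathcal B)$ is an interval
$[a,b]$. We maintain positive numbers $t_-\le t_+$ with
\begin{equation}
 t_-\le b,\qquad a\le t_+.
 \label{4.1}
\end{equation}

By \eqref{2.3}, the product $\sigma_1\cdots\sigma_j$ lies between
$2^{-n}\|\Phi_j\|_2$ and $\|\Phi_j\|_2$. Let $R=(n/\eps)^{O(n)}$ be a
sufficiently large power of two. Counting terms shows that
$\sigma_1\cdots\sigma_j\le R\mu_j$ throughout $\mathcal B$. Cauchy's
estimate for the coefficient of a heaviest matching, on the polydisc
$|\widetilde K-K|\le\eps w$, shows that
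$\sigma_1\cdots\sigma_j\ge\mu_j/R$ at some point of $\mathcal B$. Using
this for $j=k$ and $j=k-1$, we see that \eqref{4.1} holds for
$t_\pm=R^{\pm2}\mu_k/\mu_{k-1}$.

Let $t$ be the rounded geometric mean of $t_-$ and $t_+$. Run
Lemma~\ref{lm4.1} an odd number of times, with fresh random numbers. If
most of the counts are at least $k$, set $t_-=t$; otherwise set $t_+=t$.
If more than half of the runs succeed, then a successful run agrees with
the majority. It proves $b>t$ in the first case and $a\le t$ in the
second, so \eqref{4.1} is preserved.

After $O(\log(n/\eps))$ steps we have $t_+\le(1+\eps)t_-$. By Hoeffding's
inequality, $O(\log(n/(\eps\delta)))$ runs per step make all steps
correct for all $k$ with probability at least $1-\delta$. By
\eqref{4.1}, there is a $\widetilde K\in\mathcal B$ with
$\sigma_k(\widetilde K)\in[t_-,t_+]$. We return
$t_-=\sigma_k(\phi\widetilde K)$, where $1-\eps\le\phi\le1$. Finally,
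$|\phi\widetilde K-K|\le8\eps|K|$.
\end{proof}

\begin{corollary}
Let $K$ be real and skew-symmetric, and let $0<\delta\le1/2$.
\begin{enumerate}
\item[(a)] If $C$ satisfies \eqref{1.1} and $n^cCu\le1$, then the output
of Theorem~\ref{tm4.2} satisfies \eqref{1.2} for all $k$ with probability
at least $1-\delta$.
\item[(b)] Let $0<\eps\le1/2$ and $(n/\delta)^cu\le\eps^2$. Without any
assumption on $C$, and with the same bound on the number of operations,
one can compute numbers $\hat\sigma_k$ for which, with probability at
least $1-\delta$, there is one real skew-symmetric $\widetilde K$ with
\[
 |\widetilde K-K|\le\eps|K|,\qquad
 |\hat\sigma_k-\sigma_k(\widetilde K)|\le\eps\,\sigma_k(\widetilde K)
 \quad\text{for all }k.
\]
\end{enumerate}
\label{cor4.3}
\end{corollary}

\begin{proof}
(a) A real skew-symmetric perturbation of relative size $r=1/(nC)$
increases each $\sigma_k$ by a factor at most $1+1/n$. By \eqref{2.3},
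the hypothesis of Lemma~\ref{lm2.2} holds. Apply that lemma to each
$\Delta_k$.

(b) We may assume that $\eps$ is a power of two. Put
$\widetilde K=K+(\eps/4)w\circ\Xi$. Apply Lemma~\ref{lm2.1} to those
vector polynomials $\Phi_k(\widetilde K)$ that are not identically zero.
By \eqref{2.1}, with probability at least $1-\delta/2$ the matrix
$\widetilde K$ satisfies the hypothesis of Lemma~\ref{lm2.2} with
$r=\eps(\delta/n)^{O(1)}$. Round $\widetilde K$ and apply
Theorem~\ref{tm4.2} with $\delta/2$. By Lemma~\ref{lm2.2}, the relative
errors are at most $(n/\delta)^{O(1)}u/\eps\le\eps$.
\end{proof}

\section{Connections to the Hamiltonian eigenvalue problem}
\label{sec:5}

Let $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. A
real matrix $H$ is Hamiltonian if $JH$ is symmetric. Its eigenvalues are
those of the pencil $JH-\lambda J$. More generally, let $S$ be symmetric
and $L$ skew-symmetric, both of order $n$. The congruence with
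$2^{-1/2}\left(\begin{smallmatrix}I&I\\-I&I\end{smallmatrix}\right)$
shows that
\begin{equation}
 \det(S+\lambda L)=(-1)^{n(n-1)/2}\Pf(M(\lambda)),\qquad
 M(\lambda)=\begin{pmatrix}\lambda L&S\\-S&-\lambda L\end{pmatrix}.
 \label{5.1}
\end{equation}
The largest terms in the expansion of the determinant may cancel
identically. The following lemma shows that those of the Pfaffian cannot
all do so.

\begin{lemma}
Regard the nonzero $s_{ij}$, $i\le j$, and $l_{ij}$, $i<j$, as
indeterminates, and give them arbitrary positive weights. If the graph of
$M(1)$ has a perfect matching, then the largest weight of such a matching
equals the largest weight of a monomial that has a nonzero coefficient in
$\det(S+L)$.
\label{lm5.1}
\end{lemma}

\begin{proof}
By \eqref{5.1}, every such monomial comes from a perfect matching.
Conversely, take a perfect matching and identify the vertices $i$ and
$n+i$. We obtain disjoint loops and cycles covering $\{1,\dots,n\}$,
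including cycles of length two.

Walk around one cycle. We change between the two halves of the index set
at every vertex and along every edge from $S$. The total number of
changes is even, so the cycle has an even number of edges from $L$.
Replace each even cycle by the heavier of its two perfect matchings, with
every edge doubled. This does not decrease the weight.

The resulting monomial consists of loops, doubled edges and odd cycles.
In $\det(S+L)$ it arises exactly from the permutations that orient the
odd cycles. Reversing one of them preserves the sign of the term, since
it has an even number of edges from $L$. The coefficient is therefore, up
to sign, a power of two.
\end{proof}

In the next theorem an input entry is a pair of integers $(m,e)$, written
in binary, that represents $m2^e$, as in~\cite{DDHK}. Exact evaluation
can take exponentially many bits in this model.

\begin{theorem}
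Let $S$ be real and symmetric, let $L$ be real, skew-symmetric and
nonsingular, and let $\eps,\delta\in(0,1/2]$. A randomized algorithm
returns, with probability at least $1-\delta$, matrices
$\widetilde S,\widetilde L$ with the same properties and numbers
$\hat\lambda_1,\dots,\hat\lambda_n$ such that
\[
 |\widetilde S-S|\le\eps|S|,\qquad |\widetilde L-L|\le\eps|L|,\qquad
 |\hat\lambda_j-\lambda_j|\le\eps|\lambda_j|,
\]
where the $\lambda_j$ are all the eigenvalues of
$\widetilde S+\lambda\widetilde L$, with multiplicities. The number of
bit operations is polynomial in the input length, $\log(1/\eps)$ and
$\log(1/\delta)$.

Likewise, for a real Hamiltonian $H$ one obtains to relative accuracy
$\eps$ all eigenvalues of one real Hamiltonian $\widetilde H$ with
$|\widetilde H-H|\le\eps|H|$.
\label{tm5.2}
\end{theorem}

\begin{proof}
We may assume that $\eps$ is a power of two. Below, $R$ denotes factors
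of size $(n/(\eps\delta))^{O(n)}$. They do not depend on the unit
roundoff $u$ or on a large parameter $\Gamma$, both of which are chosen
at the end.

\emph{The perturbation.} To each independent entry of $S$ and $L$ add
$\eps/4$ times its weight times a random number. Write
\[
 p(\lambda)=\det(\widetilde S+\lambda\widetilde L)=\sum_kp_k\lambda^k,
 \qquad \|p\|_r=\max_k|p_k|r^k.
\]
Let $\mu(r)$ be the largest weight of a perfect matching of $M(r)$, the
weights of $L$ being multiplied by $r$. By Lemma~\ref{lm2.1}, with
probability at least $1-\delta/2$ every $p_k$ that is not identically
zero is $(n/\delta)^{O(1)}$-regular. Lemma~\ref{lm5.1}, inequality
\eqref{2.2} and a count of the terms then give
\begin{equation}
 \mu(r)/R\le\|p\|_r\le R\mu(r)\qquad\text{for all }r>0.
 \label{5.2}
\end{equation}

The function $\log\mu$ is convex and piecewise linear in $\log r$, with
integer slopes. The largest slope is $n$, since $L$ is nonsingular, and
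so $\det\widetilde L=p_n\ne0$. Let $k_0$ be the smallest slope. Then
$p_k=0$ for $k<k_0$. If $k_0=n$, all eigenvalues are zero, so assume
$k_0<n$. All pieces are found by $O(n)$ matching computations, using the
method of~\cite{ES}: start with the two extreme lines, compute a heaviest
matching where they meet, and subdivide if it gives a higher line.

\emph{The coefficients.} For $k_0\le k\le n$ let
$m_k=\min_r\mu(r)r^{-k}$. Choose a power of two $r$ within a factor two
of a minimizer. Evaluate $p$ at $n+1$ equally spaced points of
$|\lambda|=r$ by \eqref{5.1} and Theorem~\ref{tm3.4}. Use backward error
$\sqrt u$ and failure probability $\delta/(2(n+1)^2)$ for each value. A
termwise bound shows that each value has error at most
$R\sqrt u\,\mu(r)$.

A discrete Fourier transform now gives $\hat p_k$ with
$|\hat p_k-p_k|\le R\sqrt u\,m_k$. We take its real part and round it to
a multiple of a power of two comparable to $um_k$. The polynomial
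$\hat p=\sum_{k\ge k_0}\hat p_k\lambda^k$ satisfies
\begin{equation}
 |\hat p(\lambda)-p(\lambda)|\le R\sqrt u\,\mu(|\lambda|)
 \qquad\text{for all }\lambda\ne0.
 \label{5.3}
\end{equation}
For small $u$, the bounds \eqref{5.2} hold for $\hat p$ too.

\emph{Splitting.} Let $k_1<\dots<k_{d-1}$ be the slopes of the bounded
pieces whose endpoints have ratio greater than $\Gamma^2$. Let $r_j$ be
the geometric midpoint of the piece with slope $k_j$. Put $k_d=n$,
$r_0=0$, $r_d=\infty$, and
\[
 q_j=\sum_{k=k_{j-1}}^{k_j}\hat p_k\lambda^k,\qquad
 q=\prod_{j=1}^dq_j\Big/\prod_{j=1}^{d-1}\hat p_{k_j}\lambda^{k_j}.
\]
For $1\le j<d$, the upper bound in \eqref{5.2} at the endpoints of the
piece gives $|\hat p_k|r_j^k\le R\mu(r_j)/\Gamma$ for $k\ne k_j$. For
large $\Gamma$ the lower bound must therefore come from $k=k_j$. Hence
the terms of $\hat p$ of degree below $k_j$ are at most
$(R/\Gamma)|\hat p_{k_j}\lambda^{k_j}|$ when $|\lambda|\ge r_j$. The same
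holds for the terms of degree above $k_j$ when $|\lambda|\le r_j$.

Thus, for $r_{j-1}\le|\lambda|\le r_j$, both $q$ and $\hat p$ differ from
$q_j$ by at most $(R/\Gamma)\mu(|\lambda|)$. Let $\eta$ be a small
constant multiple of $\eps/n$. By \eqref{5.2} and \eqref{5.3}, we can
choose $\Gamma$ and $1/u$ of size $(n/(\eps\delta))^{O(n)}$ so that
\begin{equation}
 |q(\lambda)-p(\lambda)|\le\tfrac12\eta^n\|p\|_{|\lambda|}
 \qquad\text{for all }\lambda\ne0.
 \label{5.4}
\end{equation}

\emph{The roots.} By \eqref{5.4}, all polynomials $p+s(q-p)$,
$0\le s\le1$, have the same degree and the same order of vanishing at
zero. Since
$\|p\|_{|\lambda|}\le|p_n|\prod_j(|\lambda|+|\lambda_j|)$, each of their
nonzero roots satisfies
$|\lambda-\lambda_j|<\eta(|\lambda|+|\lambda_j|)$ for some $j$. It
therefore lies in one of the discs
$|\lambda-\lambda_j|\le3\eta|\lambda_j|$. A connected union of these
discs has relative diameter $O(n\eta)$. By continuity, the roots of $q$
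match those of $p$ with relative error at most $\eps/4$.

The nonzero roots of $q$ are those of the $q_j$. The breakpoints between
the slopes $k_{j-1}$ and $k_j$ lie within a factor $\Gamma^{2n}$ of each
other. After scaling $\lambda$ and $q_j$ by powers of two, $q_j$ thus has
integer coefficients of polynomial length. The roots of an integer
polynomial can be found to $b$ bits in time polynomial in $b$, the degree
and the coefficient length (see, e.g.,~\cite{Pan}). This proves the first
assertion.

For a Hamiltonian $H$ take $S=JH$ and $L=-J$. Then $\widetilde L=-DJD$
for a diagonal $D$ with $|D-I|\le\eps I$. The matrix
$\widetilde H=J^{-1}D^{-1}\widetilde SD^{-1}$ is real and Hamiltonian,
has the eigenvalues $\lambda_j$, and satisfies
$|\widetilde H-H|\le O(\eps)|H|$. It remains to reduce $\eps$ by a
constant factor.
\end{proof}

\section{Examples}
\label{sec:6}

Both examples have order $6$ and can be checked by hand. The first shows
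that reducing a condition number by diagonal scaling cannot explain
\eqref{1.2}. The second shows that complete pivoting alone does not
achieve it.

\begin{example}\upshape
For $0<a\ll1$ let
\[
 K=\begin{pmatrix}Z&ae_3e_1^T\\-ae_1e_3^T&Z\end{pmatrix},\qquad
 Z=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.
\]
The graph consists of two triangles joined by an edge. It has no even
cycle, so each principal Pfaffian has at most one term. Lemma~\ref{lm2.2}
applies with $r=1/3$, and \eqref{1.1} holds with $C$ independent of $a$.
We have $\Pf(K)=a$ and $\sigma_3(K)\approx a/3$.

The product $|k_{12}(K^{-1})_{25}k_{56}(K^{-1})_{61}|=a^{-2}$ is
invariant under two-sided diagonal scaling. Hence the spectral condition
number of $D_1KD_2$ is at least $1/a$ for all nonsingular diagonal
$D_1,D_2$.

Now replace the entry $z_{12}$ by $1+\eta$ in both blocks, leaving
$z_{21}$ unchanged. Each block then has determinant $\eta$. For
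$a\ll\eta\ll1$ the smallest singular value becomes approximately
$\eta/3$. Thus the skew-symmetry of the backward error in \eqref{1.3} is
essential.
\label{ex6.1}
\end{example}

\begin{example}\upshape
For $0<a\le1/10$ let
\[
 K=\begin{pmatrix}0&B\\-B^T&0\end{pmatrix},\qquad
 B=\begin{pmatrix}2&1&1\\1&a&0\\1&0&a\end{pmatrix}.
\]
In every minor of $B$ the moduli of the terms sum to at most $3/2$ times
the modulus of the minor. Lemma~\ref{lm2.2} applies with $r=1/5$, so $C$
is again independent of $a$. Complete pivoting selects the entry $2$, and
the Schur complement in $B$ is
\[
 \begin{pmatrix}a-1/2&-1/2\\-1/2&a-1/2\end{pmatrix}.
\]
For $a<u/4$, rounding to nearest makes it singular. The computed
factorization then has $\sigma_3=0$, whereas
$\sigma_1\sigma_2\sigma_3=2a(1-a)$ for $K$. No subsequent iteration on
the factor can recover $\sigma_3(K)$.
\label{ex6.2}
\end{example}

\section{Concluding remarks}
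\label{sec:7}

Equilibrating the principal Pfaffians gives high relative accuracy even
where no diagonal scaling gives a small condition number. The polynomials
in our error bounds and operation counts have high degree, and the
algorithms are not proposed for practical use in their present form. We
have not treated eigenvectors. We also do not know whether, for real $K$,
the perturbations in \eqref{1.3} can be taken real without the doubling
of precision in Corollary~\ref{cor4.3}(b).

\end{document}
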